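# Almost Sure Failure of Strong Convergence for Inertial Projection Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that random data need not turn the weak convergence of projection methods into strong convergence. In a separable infinite-dimensional Hilbert space, every nonempty bounded closed convex set is a Hausdorff limit of convex bodies $C$ with the following property. Consider the variational inequality on $C$ with the constant operator $-q$, and let the starting points be any locally Lipschitz functions of $q$. For all $q$ outside a set that is null for every nondegenerate Gaussian measure, the inertial projection and contraction method converges weakly to the unique solution, but no subsequence of the iterates or of their Cesàro means converges in norm. The inertial factor is constant, and the step sizes and relaxation parameters are bounded, bounded away from zero, and subject to the usual convergence condition. One null set serves for all such parameters. We deduce almost sure counterexamples for the extragradient, gradient, proximal point and alternating projection methods.

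**Keywords** Inertial method, projection and contraction method, variational inequality, strong convergence, Gauss null set

**MR(2010) Subject Classification** 47J20, 47J25, 46G12, 65K15

## 1 Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space with closed unit ball $B$. Given a nonempty closed convex set $C\subset H$ and a mapping $F:H\to H$, the variational inequality problem asks for $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

The projection and contraction method of He [10] and Sun [19] was combined with inertia by Dong et al. [7]. Thong [20] studied the scheme
$$w_n=s_n+\theta(s_n-s_{n-1}),\qquad y_n=P_C(w_n-\tau_nFw_n),\qquad s_{n+1}=w_n-\gamma\eta_nd_n.\tag{1.2}$$
Here $P_C$ is the metric projection, $d_n=w_n-y_n-\tau_n(Fw_n-Fy_n)$, $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, and $\tau_n$ comes from an Armijo search. His theorem concerns solvable problems in which $F$ is pseudomonotone and uniformly continuous on bounded sets, and $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$. It gives weak convergence when $0\le\theta<1$ and
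$$0<\gamma<\Gamma(\theta):=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.$$
Norm convergence is obtained in [20] only for Lipschitz continuous, strongly pseudomonotone operators.

This gap is common to most projection methods, and anchored, viscosity and hybrid variants were designed to close it. They are motivated by the counterexamples of Genel and Lindenstrauss [8], Baillon [3], Güler [9] and Hundal [11]; see also [4]. Each of these examples concerns one carefully tuned problem, and there are reasons to suspect that they are exceptional. Norm convergence is often generic in the sense of Baire category [18]. In finite dimensions, random data remove other kinds of worst-case behavior of first-order methods [2, 22]. This suggests a question: *if $F$ is monotone and is replaced by $F-q$ with $q$ random, does (1.2) converge in norm almost surely?*

We prove that the probability of norm convergence can be zero, for all nondegenerate Gaussian distributions of $q$ at once (Theorem 4.6). This happens already for $F=0$, and for a family of feasible sets that is dense among the bounded closed convex sets. It happens from every starting pair, even one chosen as a locally Lipschitz function of $q$, and for all parameters allowed by Conditions 2 and 3 below. For constant operators many algorithms reduce to one recursion, so the conclusion extends well beyond (1.2).

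The construction uses two earlier ideas. A curve made of quarter circles, with a height that decays like $e^{-ct^3}$, comes from Hundal [11]. Attaching new orthogonal directions to many small regions, so that square summability makes them negligible almost everywhere, comes from Matoušek and Matoušková [13]. They built an equivalent norm on $H$ that is Fréchet differentiable almost nowhere. Their result yields, for almost every linear objective on a suitable body, *some* divergent maximizing sequence. It does not describe the sequence that an algorithm produces. Our main task is to force that sequence onto a divergent curve selected by $q$, and to keep it there. We are not aware of an earlier example with this property.

Section 2 collects auxiliary facts. Section 3 proves weak convergence together with a tail estimate. Section 4 constructs the feasible sets and proves the main theorem. Section 5 treats other methods, and Section 6 concludes.

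## 2 Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence. Fix a seven-dimensional subspace $E\subset H$, identified with $\mathbb R^7$, and let $P_0$ be the orthogonal projector onto it. Let $S$ be the unit sphere of $E$ and $\nu$ its normalized surface measure. Put $S(\omega,r)=\{a\in S:\|a-\omega\|\le r\}$, so that $\nu(S(\omega,r))=O(r^6)$.

**Definition 2.1** ([16]) *A Gaussian measure on $H$, with any mean, is nondegenerate if every nonzero continuous linear functional has positive variance. A Borel set is Gauss null if it is null for every such measure.*

An affine subspace of $H$ is called *transversal* if $P_0$ maps it bijectively onto $E$.

**Lemma 2.2** *A Borel set that meets every transversal affine subspace in a Lebesgue null set is Gauss null.*

*Proof* Let $\xi$ have a nondegenerate Gaussian law. Then $P_0\xi$ has a density on $E$. Gaussian regression gives $\xi=TP_0\xi+\zeta$, where $T:E\to H$ is linear, $P_0T$ is the identity, and $\zeta\in E^\perp$ is independent of $P_0\xi$. Given $\zeta$, the vector $\xi$ therefore has a density on the transversal subspace $\zeta+T(E)$. Fubini's theorem finishes the proof. □

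**Lemma 2.3** ([14, Chapter 2]) *If $\nu'$ is a finite Borel measure on $S$, then $\sup_{r>0}r^{-6}\nu'(S(\omega,r))<\infty$ for $\nu$-almost every $\omega$.*

This is a consequence of the weak-type maximal inequality for measures.

**Lemma 2.4** ([15]) *Let $Z\subset H$ be nonempty. If $\lim\|x_n-z\|$ exists for every $z\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

**Lemma 2.5** ([16, 17]) *Let $C$ be nonempty, bounded, closed and convex, and let $\sigma_C(q)=\max_{x\in C}\langle q,x\rangle$.*

(i) *Outside a Gauss null set, $\sigma_C$ is Gâteaux differentiable and the maximizer is unique.*

(ii) *$\sigma_C$ is Fréchet differentiable on a dense $G_\delta$ set. At each point of Fréchet differentiability, every maximizing sequence converges in norm.*

**Lemma 2.6** *Let $A$ be nonempty, bounded, closed and convex, and let $\varepsilon>0$. There are $\kappa>0$ and a closed convex set $A_0$ with nonempty interior, with $A\subset A_0\subset A+\frac\varepsilon2B$, such that*
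$$\|b-b'\|\le\frac{\|q-q'\|}{2\kappa\|q\|}\tag{2.1}$$
*whenever $q\ne0$ and $b,b'$ maximize $\langle q,\cdot\rangle$ and $\langle q',\cdot\rangle$, respectively, on $A_0$. If $A=-A$, then $A_0=-A_0$.*

*Proof* Choose $\eta>0$ with $\eta\sup_{x\in A}\|x\|^2<\varepsilon/2$. Let $f(x)=\operatorname{dist}(x,A)+\eta\|x\|^2$ and $A_0=\{f\le\varepsilon/2\}$. Only (2.1) needs proof.

For $b,b'\in A_0$ we have $f(\frac{b+b'}2)\le\frac\varepsilon2-\frac\eta4\|b-b'\|^2$. Since $f$ is Lipschitz on bounded sets, there is $\kappa>0$ such that $A_0$ always contains the ball of radius $\kappa\|b-b'\|^2$ about $\frac{b+b'}2$. For the two maximizers this gives $\langle q,b-b'\rangle\ge2\kappa\|q\|\|b-b'\|^2$, while $\langle q',b-b'\rangle\le0$. Subtracting gives (2.1). □

## 3 Weak Convergence Analysis

We work under the following conditions.

**Condition 1** The set $C$ is nonempty, bounded, closed and convex, and $F\equiv-q$.

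**Condition 2** $\theta\in[0,1)$, and the positive sequences $\{\tau_n\}$, $\{\gamma_n\}$ are bounded and bounded away from zero.

**Condition 3** Either (a) $\sup_n\gamma_n<\Gamma(\theta)$, or (b) $\tau_n\equiv\tau$ and $\gamma_n\equiv\gamma\le1$.

The parameters may depend on $q$ and on the iterates in any way.

**Algorithm 3.1** *Given $s_0,s_1\in H$, compute for $n\ge1$*
$$w_n=s_n+\theta(s_n-s_{n-1}),\qquad y_n=P_C(w_n+\tau_nq),\qquad s_{n+1}=(1-\gamma_n)w_n+\gamma_ny_n.$$

**Remark 3.2** Condition 1 implies all the hypotheses on the problem in [20, Theorem 3.7]. The Armijo search accepts its first trial, and $d_n=w_n-y_n$, $\eta_n=1$. Hence (1.2) is a case of Algorithm 3.1, except that the algorithm in [20] stops if $w_n$ is a solution.

Let $g(x)=\sigma_C(q)-\langle q,x\rangle$. The solutions of (1.1) are the zeros of $g$ in $C$. Put
$$\Delta_n=s_n-s_{n-1},\qquad h_n=\|\Delta_n\|^2+\|\Delta_{n+1}\|^2,$$
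$$p_n=s_n+\frac{\theta}{1-\theta}\Delta_n,\qquad v_n=\frac{w_n-y_n}{\tau_n},\qquad\alpha_n=\frac{\gamma_n\tau_n}{1-\theta}.$$
Below, $K$ denotes constants that do not depend on the iteration index. Since $\Delta_{n+1}-\theta\Delta_n=-\gamma_n\tau_nv_n$, we have
$$p_{n+1}=p_n-\alpha_nv_n,\qquad\|v_n\|+\|s_n-y_n\|+\|p_n-y_n\|+\|p_{n+1}-y_n\|\le K\sqrt{h_n}.\tag{3.1}$$
By the characterization of the projection, $y_n$ maximizes $\langle q+v_n,\cdot\rangle$ on $C$. Equivalently,
$$\langle v_n,y_n-z\rangle\ge g(y_n)-g(z),\quad\forall z\in C.\tag{3.2}$$

**Lemma 3.3** *Under Conditions 1–3, $\sum_{n\ge N}h_n\le K(h_N+g(y_N))$ for every $N\ge1$.*

*Proof* Assume (a). We begin with the usual inertial estimate [1, 20]. Let $\chi=2/\sup_n\gamma_n-1$. Then (a) says that $\chi>\theta(1+\theta)/(1-\theta)^2$. For every $z\in H$,
$$\begin{aligned}
\|s_{n+1}-z\|^2&\le\|w_n-z\|^2-\chi\|\Delta_{n+1}-\theta\Delta_n\|^2-2\gamma_n\tau_n\langle v_n,y_n-z\rangle,\\
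\|w_n-z\|^2&=(1+\theta)\|s_n-z\|^2-\theta\|s_{n-1}-z\|^2+\theta(1+\theta)\|\Delta_n\|^2,\\
\|\Delta_{n+1}-\theta\Delta_n\|^2&\ge(1-\theta)\|\Delta_{n+1}\|^2-\theta(1-\theta)\|\Delta_n\|^2,\\
\|s_n-z\|^2-\theta\|s_{n-1}-z\|^2&=(1-\theta)\|p_n-z\|^2-\tfrac\theta{1-\theta}\|\Delta_n\|^2.
\end{aligned}$$
Together these give
$$\|p_{n+1}-z\|^2+\lambda_1\|\Delta_{n+1}\|^2\le\|p_n-z\|^2+\lambda_0\|\Delta_n\|^2-2\alpha_n\langle v_n,y_n-z\rangle,$$
where
$$\lambda_1=\chi-\frac\theta{(1-\theta)^2}>0,\qquad\lambda_1-\lambda_0=\chi(1-\theta)-\frac{\theta(1+\theta)}{1-\theta}>0.$$
Fix $\lambda$ with $\max\{\lambda_0,0\}<\lambda<\lambda_1$. By (3.2), there is $c>0$ such that for all $z\in C$,
$$\|p_{n+1}-z\|^2+\lambda\|\Delta_{n+1}\|^2+ch_n\le\|p_n-z\|^2+\lambda\|\Delta_n\|^2+2\alpha_n(g(z)-g(y_n)).\tag{3.3}$$

We now let the comparison point move, as in the last-iterate analysis of [23]. For a small $\sigma>0$, define points of $C$ by $z_N=y_N$ and $z_{n+1}=z_n+\sigma\alpha_n(y_n-z_n)$. By convexity and (3.1), we can choose $\sigma$, independently of $N$, so that
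$$\|p_{n+1}-z_{n+1}\|^2\le\|p_{n+1}-z_n\|^2+\sigma\alpha_n\|p_{n+1}-y_n\|^2\le\|p_{n+1}-z_n\|^2+\tfrac c2h_n.$$
Also $\sigma\alpha_n(g(z_n)-g(y_n))=g(z_n)-g(z_{n+1})$. By (3.3), the nonnegative quantity
$$\|p_n-z_n\|^2+\lambda\|\Delta_n\|^2+\tfrac2\sigma g(z_n)$$
decreases by at least $\frac c2h_n$ at step $n$. Its value at $n=N$ is at most $K(h_N+g(y_N))$, which proves the claim.

Assume (b). The function $f(x)=\min_{y\in C}\{\tau g(y)+\frac12\|x-y\|^2\}$ is convex and nonnegative. Its gradient $x-P_C(x+\tau q)$ is $1$-Lipschitz, and $s_{n+1}=w_n-\gamma\nabla f(w_n)$. The standard inequality for a gradient step [5, Lemma 2.3] reads
$$2\gamma f(s_{n+1})+\|s_{n+1}-z\|^2\le2\gamma f(z)+\|w_n-z\|^2,\quad\forall z\in H.$$
Taking $z=s_n$ and summing gives $(1-\theta^2)\sum_{n\ge N}\|\Delta_n\|^2\le2\gamma f(s_N)+\|\Delta_N\|^2$. Finally, $f(s_N)\le\tau g(y_N)+\frac12\|s_N-y_N\|^2$, and (3.1) applies. □

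**Theorem 3.4** *Under Conditions 1–3, $\{s_n\}$ converges weakly to a solution of (1.1). Moreover,*
$$\sum_{n\ge1}g(y_n)<\infty,\qquad\sum_{n\ge N}h_n\le\frac KN,\quad\forall N\ge1.\tag{3.4}$$

*Proof* Lemma 3.3 gives $\sum h_n<\infty$. For any solution $x^*$, (3.1) and (3.2) give
$$\|p_{n+1}-x^*\|^2\le\|p_n-x^*\|^2-2\alpha_ng(y_n)+Kh_n.$$
Thus $\lim\|p_n-x^*\|$ exists and $\sum g(y_n)<\infty$. Since $p_n-y_n\to0$, every weak cluster point of $\{p_n\}$ is a solution. Lemma 2.4 and $s_n-p_n\to0$ give weak convergence.

The tails $\sum_{n\ge N}h_n$ are nonincreasing in $N$, and they are summable by Lemma 3.3. Hence they are $O(1/N)$. □

## 4 Failure of Strong Convergence

Fix $A$ and $\varepsilon$, and take $A_0$ from Lemma 2.6. For $q\ne0$, let $b(q)$ be the maximizer of $\langle q,\cdot\rangle$ on $A_0$. By (2.1), it is unique and locally Lipschitz in $q$.

We shall add to $A_0$ a sequence of small convex sets. Each contains one divergent curve for every direction in $S$. The objective $q$ selects the curve that belongs to the direction of $P_0q$, and almost every $q$ is nearly orthogonal to the coordinates along which that curve escapes.

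### 4.1 The feasible set

For $k\ge8$ put $\delta_k=2^{-k^3}$. Label each $a\in S$ by the integer vector obtained by rounding the coordinates of $a/\delta_k$ toward zero. The points with a given label form a *cell*. Let $\mathcal Q_k$ be the resulting finite partition of $S$, and let $Q_k(a)$ be the cell containing $a$. The partition $\mathcal Q_{k+1}$ refines $\mathcal Q_k$. Cells of $\mathcal Q_k$ have diameter at most $6\delta_k$, and $Q_k(-a)=-Q_k(a)\ne Q_k(a)$.

Let $\mathbb M=\{8^j:j\ge1\}$. Choose unit vectors
$$e_{m,k,Q}\in E^\perp,\qquad m\in\mathbb M,\quad k\ge m,\quad Q\in\mathcal Q_k,$$
which satisfy $e_{m,k,-Q}=-e_{m,k,Q}$ and are otherwise mutually orthogonal. Write $e_{m,k}(a)=e_{m,k,Q_k(a)}$. Let $H_m$ be the closed span of the vectors with first index $m$, and let $P_m$ be the orthogonal projector onto $H_m$. For $\omega\in S$, let $R_m(\omega)$ be the orthogonal projector onto the closed span of
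$$\{e_{m,k,Q}:k\ge m,\ Q\in\mathcal Q_k,\ Q\subset Q_m(\omega)\}.$$

Put
$$\varphi(t)=e^{-2t^3},\qquad\psi(t)=t^2\varphi(t).$$
On $[1,\infty)$ both functions decrease, $\varphi$ is convex, and $\varphi'=-6\psi$. The choice of scales rests on the inequalities $4<5<e^2<8$.

For $a\in S$, $t\ge m$ and $k=\lfloor t\rfloor$, define
$$u_m(a,t)=\cos\frac{\pi(t-k)}2\,e_{m,k}(a)+\sin\frac{\pi(t-k)}2\,e_{m,k+1}(a),$$
$$X_m(a,t)=(1-\varphi(t))\,a+u_m(a,t)-e_{m,m}(a).$$
The curve $u_m(a,\cdot)$ moves on the unit sphere with speed $\pi/2$ and tends weakly to zero.

Let $C_m$ be the closed convex hull of all the points $X_m(a,t)$. It is symmetric and lies in $(E\oplus H_m)\cap2B$. Finally, put
$$\beta_m=\frac\varepsilon4m^{-1/3},\qquad C=A_0+\Big\{\sum_{m\in\mathbb M}\beta_mc_m:\ c_m\in C_m\Big\}.\tag{4.1}$$
The set $C$ is convex. It is weakly compact, being a continuous image of a product of weakly compact sets. Since $\sum\beta_m=\varepsilon/4$, we have $A_0\subset C\subset A+\varepsilon B$. If a point of $C$ maximizes a linear functional, then in any representation (4.1) each term maximizes that functional on its own set.

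### 4.2 Typical objectives

Let the starting points $s_0=s_0(q)$ and $s_1=s_1(q)$ be locally Lipschitz functions on $H\setminus\{0\}$. Choose a point $a_Q$ in each cell $Q$. For $x\in H$, define a measure on $S$ by
$$\nu_x(U)=\sum_{(m,k,Q):\ a_Q\in U}\langle x,e_{m,k,Q}\rangle^2.$$
Its total mass is at most $2\|x\|^2$.

**Definition 4.1** *A vector $q$ is typical if $P_0q\neq0$ and the following hold for $\omega=P_0q/\|P_0q\|$.*

(T1) *For all large $k$, every coordinate of $\omega$ has distance greater than $\delta_k/k^2$ from $\delta_k\mathbb Z$.*

(T2) *There is $L$ such that $\nu_q(S(\omega,r))\le L^2r^6$ for all $r>0$.*

(T3) *For every $J\in\mathbb N$ and all sufficiently large $m\in\mathbb M$, the iterates of Algorithm 3.1 satisfy*
$$\|R_m(\omega)(s_j-b(q))\|\le2/m,\qquad0\le j\le m,$$
*for every choice of $\theta\in[0,1]$, $\tau_i\in[0,J]$ and $\gamma_i\in[0,2]$.*

**Lemma 4.2** *The vectors that are not typical form a Gauss null set.*

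*Proof* The set is Borel, because it suffices to test rational radii and parameters. Fix a transversal affine subspace $V$. Under the map $q\mapsto\omega$, the preimage in $V$ of a $\nu$-null set is Lebesgue null. By Lemma 2.2, it suffices to show that, for almost every $\omega$, all $q\in V$ with direction $\omega$ are typical.

Each coordinate of $\omega$ has a bounded density under $\nu$. Hence the requirement in (T1) fails at level $k$ on a set of measure $O(k^{-2})$. The Borel–Cantelli lemma gives (T1) almost everywhere.

The set $V$ lies in the linear span of eight vectors. Apply Lemma 2.3 to their eight measures. Since $\nu_{x+y}\le2\nu_x+2\nu_y$ and $\nu_{cx}=c^2\nu_x$, for almost every $\omega$ the bound in (T2) holds for each vector of that span, with its own constant.

For (T3), fix $J$ and restrict $q$ to the compact set $V_J=\{q\in V:1/J\le\|P_0q\|\le J\}$. On this set $s_0$, $s_1$ and $b$ are bounded and Lipschitz. Regard $s_j$, $j\le m$, as a function of
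$$(P_0q,\theta,\tau_1,\dots,\tau_m,\gamma_1,\dots,\gamma_m)\in\mathbb R^{2m+8},$$
with the maximum norm. Suppose that $\ell\ge1$ bounds the norms and the Lipschitz constants of $s_{j-1}$ and $s_j$. Since $P_C$ is nonexpansive and $C$ is bounded, $K\ell$ bounds those of $s_{j+1}$, with $K$ independent of $j$ and $m$. Thus all the maps $s_j-b(q)$, $j\le m$, have norms and Lipschitz constants $e^{O(m)}$.

Consequently, the union of their ranges has a $1/m$-net consisting of $e^{O(m^2)}$ points of norm $e^{O(m)}$. The projectors $R_m(\omega)$ that belong to different pairs $\pm Q$ of cells have orthogonal ranges. So for each $x\in H$,
$$\int_S\|R_m(\omega)x\|^2\,d\nu(\omega)\le2\max_{Q\in\mathcal Q_m}\nu(Q)\,\|x\|^2\le K\delta_m^6\|x\|^2.$$
By Chebyshev's inequality, the set of $\omega$ for which $\|R_m(\omega)x\|>1/m$ at some net point $x$ has measure at most $e^{O(m^2)}2^{-6m^3}$. This is summable in $m$. By the Borel–Cantelli lemma, for almost every $\omega$ the inequality in (T3) holds for all large $m$, uniformly on $V_J$. The sets $V_J$ and the parameter ranges increase with $J$, so a countable union of null sets suffices. □

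### 4.3 Geometry near the solution

In this subsection and the next, fix a typical $q$ and a run of Algorithm 3.1 on $C$ that satisfies Conditions 2 and 3. Dividing $q$ by $\|P_0q\|$ and multiplying every $\tau_n$ by the same number changes neither this run nor $b(q)$. We therefore assume $P_0q=\omega$.

Constants $K$ are now independent of both $m$ and $n$, and $o(\cdot)$ refers to $m\to\infty$ in $\mathbb M$. We abbreviate
$$b=b(q),\quad\beta=\beta_m,\quad R=R_m(\omega),\quad e=e_{m,m}(\omega),\quad u(t)=u_m(\omega,t).$$
Let $g_m(x)=\langle q,\omega-e-x\rangle$. By (T1), for all large $k$,
$$Q_k(a)\ne Q_k(\omega)\ \Longrightarrow\ \|a-\omega\|>\delta_k/k^2.\tag{4.2}$$

**Lemma 4.3** *For all large $m$, we have $g_m=\sigma_{C_m}(q)-\langle q,\cdot\rangle$, and $g_m(X_m(\omega,t))\le2\varphi(t)$ for $t\ge m$. Moreover, every $c\in C_m$ satisfies:*

(i) $\|P_0c-\omega\|^2\le8g_m(c)$;

(ii) $\|(P_m-R)c\|\le8m^4\delta_m^{-2}g_m(c)$;

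(iii) $\operatorname{dist}(c-Rc,C_m)\le\varphi(m)$;

(iv) $-\psi(t)\langle u'(t),c+e\rangle\le4g_m(c)$ *for every noninteger $t>m$.*

*Proof* Let $a\in S$ and $d=\|a-\omega\|$. By (T2),
$$|\langle q,e_{m,k}(a)\rangle|\le L(d+6\delta_k)^3\le K\max\{d,\delta_k\}^3.$$
The left side is also at most $\|P_mq\|$, which tends to zero. Using $\min\{x,y\}\le x^{2/3}y^{1/3}$ when $d>\delta_k$, we obtain
$$|\langle q,e_{m,k}(a)\rangle|\le o(1)d^2+K\delta_k^3,\tag{4.3}$$
uniformly in $a$ and $k\ge m$.

A direct computation gives
$$g_m(X_m(a,t))=\varphi(t)+\tfrac12(1-\varphi(t))d^2-\langle q,u_m(a,t)\rangle+\langle q,e_{m,m}(a)-e\rangle.$$
Since $\delta_k^3/\varphi(k+1)\to0$, (4.3) bounds the third term in absolute value by $o(1)(d^2+\varphi(t))$. The last term vanishes if $a\in Q_m(\omega)$. Otherwise $\delta_m^3\le m^4\delta_md^2$ by (4.2), and the last term is $o(1)d^2$. Hence, for large $m$,
$$g_m(X_m(a,t))\ge\tfrac14\big(d^2+\varphi(t)\big),\qquad g_m(X_m(\omega,t))\le2\varphi(t).\tag{4.4}$$
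Thus $g_m\ge0$ on $C_m$. It vanishes at $\omega-e$, which lies in $C_m$ as the weak limit of $X_m(\omega,t)$. This proves the first assertions.

In (i)–(iv), the left side is continuous and convex in $c$, and the right side is continuous and affine. So it suffices to consider $c=X_m(a,r)$ with $r\ge m$.

(i) We have $\|P_0c-\omega\|^2\le2d^2+2\varphi(r)^2$, and (4.4) applies.

(ii) If $a\in Q_m(\omega)$, the left side is zero. Otherwise it is at most $2$, while $g_m(c)\ge\delta_m^2/(4m^4)$ by (4.2) and (4.4).

(iii) If $a\notin Q_m(\omega)\cup-Q_m(\omega)$, then $Rc=0$. Otherwise $c-Rc=(1-\varphi(r))a$. This point is within $\varphi(m)$ of $X_m(a,m)=(1-\varphi(m))a$.

(iv) Let $k=\lfloor t\rfloor$. Suppose first that $Q_{k+1}(a)\ne Q_{k+1}(\omega)$. Since $\|c+e\|\le3$, the left side is at most $5\psi(k)$. For large $m$,
$$5\psi(k)\le\delta_{k+1}^2/(k+1)^4\le d^2\le4g_m(c).$$

Now suppose that $Q_{k+1}(a)=Q_{k+1}(\omega)$. Then $a$ and $\omega$ have the same cells at all levels from $m$ to $k+1$. Hence $\langle u'(t),c+e\rangle=\langle u'(t),u(r)\rangle$. For $r\ge t$ this is nonnegative, as one checks on the same quarter circle, on the next one, and on the later ones, where it is zero. For $r<t$,
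$$\langle u'(t),u(r)\rangle=\langle u'(t),u(r)-u(t)\rangle\ge-\tfrac{\pi^2}4(t-r).$$
Convexity gives $\varphi(r)\ge6\psi(t)(t-r)$. So the left side of (iv) is at most $\varphi(r)\le4g_m(c)$. □

### 4.4 Capture of the iterates

Represent each $y_n$ as in (4.1). Let $b_n\in A_0$ and $c_n\in C_m$ be the terms that belong to $A_0$ and to the index $m$ under consideration. They maximize $\langle q+v_n,\cdot\rangle$ on these sets. By (2.1), $\|b_n-b\|\le K\|v_n\|$. Since support functions add under (4.1),
$$\beta g_m(c_n)\le g(y_n).\tag{4.5}$$

Put $x_n=P_m(p_n-b)$. We have $P_m(y_n-b_n)=\beta P_mc_n$, so (3.1) yields
$$x_{n+1}=x_n-\alpha_nP_mv_n,\qquad\|x_n-\beta P_mc_n\|+\|x_{n+1}-\beta P_mc_n\|\le K\sqrt{h_n}.\tag{4.6}$$
Let $P$ be $R$ or $P_m$, and let $z$ lie in its range. Expanding the square and using (4.6), we get
$$\|Px_{n+1}-z\|^2\le\|Px_n-z\|^2-2\alpha_n\langle v_n,\beta Pc_n-z\rangle+Kh_n.\tag{4.7}$$

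We first show that $x_n$ comes close to $0$, which is the initial point of the curve $\beta(u(t)-e)$.

**Lemma 4.4** *For all large $m$ there is $N=N(m)\ge5^{m^3}$ such that $\|x_N\|=o(\beta)$.*

*Proof* By Lemma 4.3(iii) and the maximizing property of $c_n$,
$$\langle q+v_n,Rc_n\rangle\ge-\varphi(m)\|q+v_n\|.$$
By (T2), $\|Rq\|\le L(6\delta_m)^3\le K\varphi(m)$. Since $\{v_n\}$ is bounded, it follows that $\langle v_n,Rc_n\rangle\ge-K\varphi(m)$.

Property (T3) gives $\|Rx_m\|\le K/m$. Sum (4.7) with $P=R$ and $z=0$, starting at the index $m$, and use (3.4). We obtain
$$\|Rx_n\|^2\le K/m+Kn\varphi(m),\qquad n\ge m.$$
Since $\beta^2$ is a constant multiple of $m^{-2/3}$, the right side is $o(\beta^2)$ for $n\le2\cdot5^{m^3}$.

By (3.4), some $N\in[5^{m^3},2\cdot5^{m^3}]$ satisfies $g(y_N)+h_N\le K5^{-m^3}$. Lemma 4.3(ii), (4.5) and (4.6) then give
$$\|(P_m-R)x_N\|\le Km^4(4/5)^{m^3}+K5^{-m^3/2}=o(\beta).$$
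The two estimates prove the lemma. □

Next we show that $x_n$ follows the curve from then on.

**Lemma 4.5** *Set $t_N=m$ and define $t_{n+1}>t_n$ for $n\ge N$ by*
$$\int_{t_n}^{t_{n+1}}\frac{dt}{\psi(t)}=\frac{\alpha_n}{8\beta}.\tag{4.8}$$
*Then $t_n\to\infty$. If $m$ is large enough, $\|x_n-\beta(u(t_n)-e)\|\le\beta/2$ for all $n\ge N$.*

*Proof* The function $1/\psi$ is continuous with infinite integral, and $\sum\alpha_n=\infty$. Hence $t_n$ is well defined and tends to infinity. Put
$$Y_n=X_m(\omega,t_n),\qquad z_n=\beta P_mY_n=\beta(u(t_n)-e),\qquad D_n=\|x_n-z_n\|^2.$$

We first move the iterate. The maximizing property of $c_n$ and Lemma 4.3 give
$$\langle v_n,c_n-Y_n\rangle\ge g_m(c_n)-g_m(Y_n)\ge g_m(c_n)-2\varphi(t_n).$$
By Lemma 4.3(i),
$$|\langle v_n,P_0(c_n-Y_n)\rangle|\le\|v_n\|\Big(\sqrt{8g_m(c_n)}+\varphi(t_n)\Big)\le\tfrac12g_m(c_n)+\varphi(t_n)+5\|v_n\|^2.$$
Since $c_n-Y_n\in E\oplus H_m$, subtracting gives a lower bound for $\langle v_n,P_m(c_n-Y_n)\rangle$. Inserting it in (4.7) with $P=P_m$ and $z=z_n$, we find
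$$\|x_{n+1}-z_n\|^2\le D_n-\alpha_n\beta g_m(c_n)+6\alpha_n\beta\varphi(t_n)+Kh_n.\tag{4.9}$$

We now move the comparison point. Since $\|z_n+\beta e\|=\beta$ for all $n$, (4.6), Lemma 4.3(iv) and (4.8) give
$$\begin{aligned}
D_{n+1}-\|x_{n+1}-z_n\|^2&=-2\langle z_{n+1}-z_n,x_{n+1}+\beta e\rangle\\
&\le-2\beta^2\int_{t_n}^{t_{n+1}}\langle u'(t),c_n+e\rangle\,dt+\|z_{n+1}-z_n\|^2+Kh_n\\
&\le\alpha_n\beta g_m(c_n)+\|z_{n+1}-z_n\|^2+Kh_n.
\end{aligned}\tag{4.10}$$
Because $\psi$ decreases, (4.8) implies
$$t_{n+1}-t_n\le\alpha_n\psi(t_n)/(8\beta).\tag{4.11}$$
Thus $\|z_{n+1}-z_n\|^2\le\alpha_n^2\psi(t_n)^2$. For large $m$ this is at most $\alpha_n\beta\varphi(t_n)$, since $\sup_{t\ge m}t^4\varphi(t)=o(\beta)$.

When (4.9) and (4.10) are added, the terms containing $g_m(c_n)$ cancel:
$$D_{n+1}\le D_n+7\alpha_n\beta\varphi(t_n)+Kh_n.$$
Writing $\varphi(t_n)=\varphi(t_{n+1})+(\varphi(t_n)-\varphi(t_{n+1}))$ and using (4.8), we have
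$$\sum_{n\ge N}\alpha_n\beta\varphi(t_n)\le8\beta^2\int_m^\infty\frac{\varphi(t)}{\psi(t)}\,dt+K\varphi(m)=\frac{8\beta^2}m+K\varphi(m).$$
Finally, $z_N=0$. So (3.4) and Lemma 4.4 yield
$$\sup_{n\ge N}D_n\le\|x_N\|^2+\frac{56\beta^2}m+K\varphi(m)+\frac KN=o(\beta^2).\qquad\square$$

### 4.5 The main theorem

**Theorem 4.6** *Let $A\subset H$ be nonempty, bounded, closed and convex, and let $\varepsilon>0$. There is a closed convex set $C$ with nonempty interior, with $A\subset C\subset A+\varepsilon B$, and symmetric if $A$ is, that has the following property.*

*For any locally Lipschitz maps $s_0,s_1:H\setminus\{0\}\to H$, there is a Gauss null set $\mathcal N\ni0$ such that, for every $q\notin\mathcal N$, problem (1.1) with $F\equiv-q$ has a unique solution $x^*$. Every run of Algorithm 3.1 from $s_0(q),s_1(q)$ under Conditions 2 and 3 satisfies $s_n\rightharpoonup x^*$ and $w_n\ne x^*$ for all $n$, and*
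$$\liminf_{n\to\infty}\|s_n-x^*\|>0,\qquad\liminf_{n\to\infty}\Big\|\frac1n\sum_{j=1}^ns_j-x^*\Big\|>0.$$

*Proof* Take $C$ from (4.1). Let $\mathcal N$ be the union of the null sets in Lemmas 2.5(i) and 4.2. Fix $q\notin\mathcal N$ and a run. Weak convergence is Theorem 3.4.

Fix $m$ as in Lemma 4.5. Then $\langle x_n+\beta e,u(t_n)\rangle\ge\beta/2$ for $n\ge N$. The unit vectors $u(t_n)\in H_m$ tend weakly to zero, and $s_n-p_n\to0$. Therefore
$$\liminf_{n\to\infty}\langle s_n-x^*,u(t_n)\rangle\ge\beta/2.\tag{4.12}$$
This proves the first inequality.

For the means, keep $m$ fixed and let $n\to\infty$. By l'Hôpital's rule, $\psi(t)\int_m^tdr/\psi(r)\to0$ as $t\to\infty$. Summing (4.8) then gives $n\psi(t_n)\to0$, and (4.11) gives $n(t_{n+1}-t_n)\to0$. Hence, for every $\eta\in(0,1)$,
$$\max_{\eta n\le j\le n}\|u(t_j)-u(t_n)\|\to0.$$
Together with (4.12), this yields
$$\liminf_{n\to\infty}\Big\langle\frac1n\sum_{j=1}^ns_j-x^*,u(t_n)\Big\rangle\ge(1-\eta)\frac\beta2-\eta\sup_j\|s_j-x^*\|.$$
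Letting $\eta\to0$ proves the second inequality.

It remains to exclude $w_n=x^*$. For any large $m$, the term $c\in C_m$ in a representation of $x^*$ satisfies $g_m(c)=0$. Letting $t\uparrow m+1$ in Lemma 4.3(iv) gives $\langle c,e\rangle\le-1$. Hence $\|R_m(\omega)(x^*-b)\|\ge\beta_m$. On the other hand, for fixed $n$ and all large $m$, (T3) gives $\|R_m(\omega)(w_n-b)\|\le6/m<\beta_m$. □

**Remark 4.7** The quantifiers in Theorem 4.6 cannot be strengthened in the following three ways.

(1) "Almost every $q$" cannot be replaced by "every $q$ in some open set". Since $\{y_n\}$ is a maximizing sequence, Lemma 2.5(ii) shows that all runs converge in norm for a dense $G_\delta$ set of $q$. Category and measure thus give opposite answers on the same feasible set.

(2) The limiting distance has no positive lower bound valid for almost every $q$. For $\eta>0$, consider the vectors $q$ for which some slice $\{x\in C:g(x)\le r\}$, $r>0$, has diameter less than $\eta$. They form an open set, which is dense by Lemma 2.5(ii) and so has positive measure for every nondegenerate Gaussian. On this set, $\limsup\|s_n-x^*\|\le\eta$.

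(3) The null set must depend on the starting points, since a run with $s_0=s_1=x^*$ is stationary.

**Remark 4.8** For $A=B$, the set $C$ is the unit ball of a norm arbitrarily close to the Hilbert norm. By Theorem 4.6 and Lemma 2.5(ii), its dual norm is Fréchet differentiable only on a Gauss null set. Thus the theorem contains the phenomenon found in [13]. Compared with [4, 9, 11], it replaces a single divergent instance by almost every objective, from any prescribed start, on a dense family of feasible sets.

## 5 Illustrations

Let $C$ be a set given by Theorem 4.6, and fix an initial point $x_1$. Each sequence below is, up to a translation, a run of Algorithm 3.1 with $\theta=0$. Hence, for all $q$ outside a Gauss null set, it converges weakly and has no norm-convergent subsequence. Step sizes are assumed bounded and bounded away from zero.

**Example 5.1** For $F\equiv-q$, the projected gradient method, the extragradient method [12], Tseng's method [21] and the subgradient extragradient method [6] all reduce to
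$$x_{n+1}=P_C(x_n+\tau_nq).$$
This is Algorithm 3.1 with $\gamma_n=1$.

**Example 5.2** Let $f_q(x)=\frac12\operatorname{dist}(x,C)^2-\langle q,x\rangle$. This function is convex and coercive, and its gradient $x-P_Cx-q$ is $1$-Lipschitz. Put $s_n=x_n-q$, so that $s_1$ is a Lipschitz function of $q$.

Gradient descent $x_{n+1}=x_n-\gamma_n\nabla f_q(x_n)$, with $\sup\gamma_n<2$, becomes
$$s_{n+1}=(1-\gamma_n)s_n+\gamma_nP_C(s_n+q).$$
The proximal point method $x_{n+1}=(I+\lambda_n\nabla f_q)^{-1}x_n$ becomes
$$s_{n+1}=\frac{s_n+\lambda_nP_C\big(s_n+(1+\lambda_n)q\big)}{1+\lambda_n}.$$
So the behavior discovered by Güler [9] occurs for almost every linear perturbation of one smooth convex function.

**Example 5.3** Let $x_1\in C$ and $r>\sigma_C(q)$, and let $\Pi=\{x:\langle q,x\rangle=r\}$. Alternating projections between $C$ and $\Pi$ take the form
$$x_{n+1}=P_CP_\Pi x_n=P_C(x_n+\tau_nq),\qquad\tau_n=\frac{r-\langle q,x_n\rangle}{\|q\|^2}.$$
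These steps are bounded and bounded away from zero. So the behavior discovered by Hundal [11] occurs for almost every normal $q$ and every such hyperplane. Here, unlike in [11], the two sets are disjoint, and the weak limit is the point of $C$ nearest to $\Pi$.

## 6 Conclusions

The weak convergence in [20, Theorem 3.7] cannot in general be improved to strong convergence, even with positive probability, by a Gaussian perturbation of the constant term. On a dense family of bounded feasible sets, norm convergence fails for almost every constant operator. Locally Lipschitz initialization, Cesàro averaging and adaptive parameters within Conditions 2 and 3 do not restore it. The proof relies on the tail estimate (3.4). It does not cover unbounded step sizes or inertial factors tending to one, such as those in [5].
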